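# The Size of a Minimal Labeled Reward Machine Is a Topological Invariant

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a reward machine and its labeling function are inferred together from an expert's policy, the usual target is a machine with the fewest nodes. This paper asks what those nodes count. We consider fine discretizations of a configuration space, and tasks whose stages may also pay for progress, such as laps or joint rotations. When the expert's behavior separates the stages, we determine the minimal number of nodes exactly: it is a weighted Schwarz genus. Without progress rewards, it is the largest number of stages that can be active at one place, however many stages the task has. With progress rewards, it can exceed the memory of the policy, and we compute the excess for planar workspaces and for tori. On the $d$-torus, an expert that uses the same action distribution after every history can require $d+1$ nodes. Hence a smallest automaton consistent with all negative examples may admit no reward that explains the expert.

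## 1 Introduction

Robot tasks often proceed in stages, and reward machines (RMs) record the current stage in the node of a finite automaton [3]. In a machine written by hand, the nodes are the stages and the labels are the events that connect them. Shehab, Aspeel and Ozay [1] infer both from an expert's policy and seek a machine with as few nodes as possible. They first solve a satisfiability (SAT) problem for the transitions and labels, and then fit rewards.

Once the labels are learned too, a node need not be a stage. The machine can read the robot's position, so one node can serve different stages in different places. Conversely, a reward that depends only on the node and the next state cannot directly pay for a direction of motion, so one stage may need several nodes. We show that a single topological invariant accounts exactly for both effects. To our knowledge, no earlier result determines the size of a minimal labeled RM or its gap to the SAT optimum.

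Earlier work falls into three groups. The first concerns inference: sufficient depths for RM learning [1,2], and the ambiguity of rewards on a fixed state space [4,5]. The second minimizes the memory needed to reproduce a behavior [6,7,8]. This is NP-hard for incompletely specified machines and for filters [6,7], and it does not ask that the behavior be optimal for a reward. The third concerns topological obstructions. The Schwarz genus [9] counts the rules of a motion planner [10], and hybrid attitude controllers switch between potential functions [11]. The closest mathematical results express chromatic numbers of generalized Borsuk graphs through covers of a space [12,13]. They concern injectivity on the sets of a cover and involve no rewards.

Two ideas in the proofs are borrowed. The upper bound combines the longest-path coloring of Gallai and Roy [14] with the addition of indices familiar from the product inequality for category [16]. It also parallels register allocation with live-range splitting [15]. The lower bound adapts a dimension count from [12, Section 5].

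**Notation:** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for the all-ones vector. The distance to the empty set is infinite. Members of a cover may be empty.

## 2 Preliminaries

### 2.1 Markov decision processes and reward machines

An *MDP model* has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, a kernel $\mathcal P$, an initial state $s_0$ and a discount $\gamma\in[0,1)$. Let $N(s)$ be the set of possible successors of $s$, and let $P_s$ be the $\mathcal A\times N(s)$ matrix with entries $\mathcal P(t|s,a)$. Throughout, the model is *fully actuated*: each $P_s$ has linearly independent columns. This holds for deterministic moves, and remains true under small slip among the same successors.

A *labeled RM model* consists of a finite set of nodes, an initial node $u_I$, a labeling $L:\mathcal S\to\mathrm{AP}$ and a transition function $\delta_{\mathbf u}$. On entering state $t$, it moves from node $j$ to node $\delta_{\mathbf u}(j,L(t))$. It reads $s_0$ first. A *labeled RM* also has an output function $\delta_{\mathbf r}$, and pays $\delta_{\mathbf r}(j,L(t))$ for this move.

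A *task* is a labeled RM model with node set $[u]$, together with rewards $r_j(s,t)$ that may depend on the whole move from $s$ to $t$. We call the nodes of a task its *stages*, to distinguish them from the nodes of an inferred machine. We assume $\delta_{\mathbf u}(u_I,L(s_0))=u_I$ for tasks.

### 2.2 The optimal policy

For a pair $q=(s,j)$ and $t\in N(s)$, write $q\cdot t=(t,\delta_{\mathbf u}(j,L(t)))$. Fix an entropy weight $\lambda>0$. For $w\in\mathbb R^{N(s)}$, put
$$
\Phi_s(w)=\lambda\log\sum_a e^{(P_sw)_a/\lambda},\qquad \sigma_s(w)=\operatorname{softmax}(P_sw/\lambda).
$$
The soft Bellman equations
$$
w_q(t)=r_j(s,t)+\gamma V(q\cdot t),\qquad V(q)=\Phi_s(w_q) \tag{1}
$$
have a unique solution, and the maximum entropy optimal policy at $q$ is $\sigma_s(w_q)$ (see [4]). Since $P_s\mathbf 1=\mathbf 1$, full actuation gives
$$
\sigma_s(w)=\sigma_s(w')\iff w-w'\text{ is constant on }N(s). \tag{2}
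$$

A *history* is a feasible state sequence from $s_0$ to the current state. The *history policy* $\pi_{\mathrm h}$ assigns to each history the optimal action distribution at the pair it reaches. A pair is *live* if some history reaches it.

### 2.3 Configuration spaces

Let $X$ be a connected closed Riemannian manifold of dimension $d$, or a compact connected polyhedral $d$-manifold with boundary in $\mathbb R^d$. We use the shortest-path distance.

**Definition 1.** An MDP model with $\mathcal S\subset X$ is an **$\varepsilon$-discretization** of $X$ if the following hold.

- Every successor of $s$ is within distance $\varepsilon$ of $s$.
- There are closed *cells* $C_s$ covering $X$, with every point of $C_s$ within distance $\varepsilon$ of $s$, such that states with intersecting cells have a common successor.

Cubical grids with moves in $\{-1,0,1\}^d$ qualify, with cubes as cells. So do planar four-neighbor grids. There, the cells of the even lattice points are diamonds and the other cells are empty.

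A smooth closed 1-form $\omega$ is *exact* on an open set if it has a primitive there, or equivalently if it integrates to zero along every loop in that set. Write $\int_x^y\omega$ for its integral along a shortest path. Closed forms are locally exact and $X$ is compact. Hence, for small $\varepsilon$ and points at mutual distances at most $4\varepsilon$, this integral is well defined and
$$
\int_x^y\omega+\int_y^z\omega=\int_x^z\omega. \tag{3}
$$
Moreover, $y\mapsto\int_x^y\omega$ is a primitive on the ball of radius $4\varepsilon$ about $x$. We always take $\varepsilon$ this small.

## 3 Problem Statement

### 3.1 Progress tasks and live regions

**Definition 2.** A **progress task** with closed 1-forms $\omega=(\omega_1,\dots,\omega_u)$ is a task with rewards
$$
r_j(s,t)=\delta_{\mathbf r}(j,L(t))+\int_s^t\omega_j .
$$

For example, $\omega_j$ may measure the angle swept around a pillar, or the rotation of a joint. Ordinary labeled RMs are the case $\omega=0$. For a progress task, (1) becomes
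$$
w_{(s,j)}(t)=\int_s^t\omega_j+B_j(t),\qquad B_j(t)=\delta_{\mathbf r}(j,L(t))+\gamma V\big(t,\delta_{\mathbf u}(j,L(t))\big). \tag{4}
$$

Two pairs are *separated* if some nonempty state sequence is feasible after both and leads to different action distributions.

**Definition 3.** Closed sets $Z=(Z_1,\dots,Z_u)$ in $X$, not all empty, are **live regions** of a task if the following hold.

- **(L1)** Every live pair $(s,j)$ satisfies $\operatorname{dist}(s,Z_j)\le\varepsilon$.
- **(L2)** There is a set $Q$ of live pairs such that $Z_j\subseteq\bigcup_{(s,j)\in Q}C_s$ for all $j$, and any two members of $Q$ with different stages and intersecting cells are separated.

Condition (L1) says that stage $j$ occurs only near $Z_j$. Condition (L2) says that it occurs throughout $Z_j$ and is not redundant there. Some such condition is needed for a lower bound, since duplicating a stage does not change the policy.

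### 3.2 Formal problem statement

Following [1], a *negative example* is a pair of histories with the same last state and different action distributions. We study two numbers.

- $n_{\mathrm{SAT}}$ is the least number of nodes of a labeled RM model that sends the two histories of every negative example to different nodes. This is the optimum of [1, Problem 1], with all depths included and the labeling unrestricted.
- $n_{\mathrm{RM}}$ is the least number of nodes of a labeled RM that induces $\pi_{\mathrm h}$. This is the size of a minimal machine in the sense of [1, Definition 1].

Every labeled RM that induces $\pi_{\mathrm h}$ respects the negative examples, so $n_{\mathrm{SAT}}\le n_{\mathrm{RM}}$. We ask:

- **(P1)** Which features of the task determine $n_{\mathrm{RM}}$?
- **(P2)** When does $n_{\mathrm{RM}}$ exceed $n_{\mathrm{SAT}}$, and by how much?

## 4 Methodology

### 4.1 A weighted Schwarz genus

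Let $m(x)=|\{j:x\in Z_j\}|$ be the number of stages live at $x$, and let $\bar m=\max_x m(x)$. The sets $\{m\le c\}$ are open because the $Z_j$ are closed.

**Definition 4.** The **weighted genus** $\nu(Z,\omega)$ is the least $n$ for which $X$ has an open cover $O_0,\dots,O_{n-1}$ such that, for all $j$ and $k$:

- **(G1)** $m\le n-k$ on $O_k$;
- **(G2)** $\omega_j$ is exact on an open set containing $O_k\cap Z_j$.

In words, progress must be measurable by potentials on each patch, and patch $k$ may be used only where $k$ nodes are spare.

> **Theorem 1 (Node Count).** For every $X$, $Z$ and $\omega$ there is $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, then every progress task on an $\varepsilon$-discretization of $X$, with forms $\omega$ and live regions $Z$, satisfies
> $$n_{\mathrm{RM}}=\nu(Z,\omega),\qquad n_{\mathrm{SAT}}=\bar m .$$
> The upper bounds need only (L1), and the lower bounds need only (L2).

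Neither $\nu$ nor $\varepsilon_0$ depends on $\gamma$, $\lambda$, $\delta_{\mathbf r}$ or the slip probabilities. The proof also preserves the optional non-stuttering constraint of [1], which requires each map $\delta_{\mathbf u}(\cdot,p)$ to be idempotent.

Let $g(\omega)$ be the least size of an open cover of $X$ such that all the $\omega_j$ are exact on each member. This is the Schwarz genus of the smallest connected covering space on which all the forms become exact. A connected $d$-dimensional complex is covered by $d+1$ open sets, each contractible in it [16], so $g(\omega)\le d+1$.

**Corollary 1.** Under the hypotheses of Theorem 1:

1. $\bar m\le n_{\mathrm{RM}}\le\bar m+g(\omega)-1$.
2. For an ordinary labeled RM, $n_{\mathrm{RM}}=\bar m$.
3. If every $Z_j$ equals $X$, then $n_{\mathrm{RM}}=u+g(\omega)-1$.

*Proof.* Condition (G1) forces $\nu\ge\bar m$. A cover attaining $g(\omega)$, padded with empty sets, satisfies Definition 4 with $n=\bar m+g(\omega)-1$. This proves 1, and 2 follows from $g(0)=1$. In case 3, (G1) says exactly that $O_k$ is empty for $k>n-u$. ∎

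Giving each stage its own node on each patch would use $u\cdot g(\omega)$ nodes. Part 3 shows that the two costs only add, and that no further saving is possible.

### 4.2 Nodes are potentials

The following form of the standard inversion of (1) (cf. [4]) removes the discount from the problem.

**Lemma 1.** For every labeled RM there are functions $W_i:\mathcal S\to\mathbb R$, one for each node, such that the optimal policy at $(s,i)$ is $\sigma_s(W_i|_{N(s)})$. Conversely, given a model with $L=\mathrm{id}$ and any functions $W_i$, some output function makes this policy optimal.

*Proof.* For the first claim, take $W_i(t)=\delta_{\mathbf r}(i,L(t))+\gamma V(t,\delta_{\mathbf u}(i,L(t)))$. For the second, put
$$
V(s,i)=\Phi_s(W_i|_{N(s)}),\qquad \delta_{\mathbf r}(i,t)=W_i(t)-\gamma V(t,\delta_{\mathbf u}(i,t)).
$$
Then (1) holds with $w_{(s,i)}=W_i|_{N(s)}$. ∎

### 4.3 Proof of Theorem 1: upper bounds

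Assume (L1). Let $n=\nu(Z,\omega)$ and take a cover as in Definition 4. Shrink it to a closed cover $F_k\subseteq O_k$. Let $f_{jk}$ be a primitive of $\omega_j$ on an open set $G_{jk}\supseteq F_k\cap Z_j$. There is $\eta>0$ such that:

- **(i)** if a point is within $\eta$ of $F_k$ and of $r$ of the sets $Z_j$, then $r\le n-k$;
- **(ii)** every point within $\eta$ of both $F_k$ and $Z_j$ lies in $G_{jk}$.

Indeed, a limit point of counterexamples as $\eta\to0$ would contradict (G1) or the choice of $G_{jk}$. Let $\varepsilon\le\eta/(2u+2n)$.

**Step 1: Stagger the patches.** For a live pair $q=(s,j)$, define
$$
k(q)=\min\{k:\operatorname{dist}(s,F_k)\le2(u-j)\varepsilon\},
$$
and call $(j,k(q))$ the *type* of $q$. Two live pairs are *close* if their states are within distance $2\varepsilon$.

If $q=(s,j)$ and $q'=(s',j')$ are close and $j<j'$, then
$$
\operatorname{dist}(s,F_{k(q')})\le2(u-j')\varepsilon+2\varepsilon\le2(u-j)\varepsilon,
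$$
so $k(q)\le k(q')$. Hence the types of close pairs are always comparable in the coordinatewise order.

**Step 2: Color the live pairs.** Draw an arrow $q\to q'$ when $q$ and $q'$ are close and $q$ has the strictly smaller type. This directed graph is acyclic. Let $c(q)$ be the largest number of vertices on a directed path ending at $q$. The color $c$ increases strictly along arrows, so
$$
\text{close pairs of the same color have the same type.} \tag{5}
$$

We claim that $c\le n$. Consider a path with $\ell$ vertices that uses $r$ distinct stages and ends at $q=(s,j)$, and put $k=k(q)$. Exactly $r-1$ of its arrows raise the stage. Every other arrow raises the patch index, which is nonnegative, never decreases, and ends at $k$. Thus
$$
\ell\le r+k\le u+n-1 .
$$
All states on the path are therefore within $2(u+n-2)\varepsilon$ of $s$. By (L1), $s$ is within $\eta$ of the $r$ corresponding live regions. It is also within $\eta$ of $F_k$. Now (i) gives $r\le n-k$, so $\ell\le n$.

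**Step 3: Build the machine.** Take $[n]$ as node set and the identity as labeling. Let $i\in[n]$ and $t\in\mathcal S$. If some live pair $q=(s,j)$ has $c(q)=i$ and $t\in N(s)$, set
$$
\hat\delta_{\mathbf u}(i,t)=c(q\cdot t),\qquad W_i(t)=f_{j,k(q)}(t)+B_j(t).
$$
Any two such pairs are close, so by (5) these values do not depend on $q$. By (ii), the closed ball of radius $\varepsilon$ about $s$ lies in $G_{j,k(q)}$, so $W_i(t)$ is defined. If there is no such pair, set $\hat\delta_{\mathbf u}(i,t)=i$ and $W_i(t)=0$.

Every live pair $(t,j)$ with $\delta_{\mathbf u}(j,L(t))=j$ satisfies
$$
\hat\delta_{\mathbf u}(c(t,j),t)=c(t,j). \tag{6}
$$
This is immediate in the default case. Otherwise the pair defining the transition is close to $(t,j)$ and has the same color, so it has stage $j$ by (5).

Take $c(s_0,u_I)$ as the initial node. By (6) and induction, a history that reaches $q$ in the task reaches node $c(q)$ in the new model. Equation (6) also shows that the new model is non-stuttering whenever the task is.

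**Step 4: Check the policy.** For a live pair $q=(s,j)$ and $t\in N(s)$, equation (4) gives
$$
W_{c(q)}(t)-w_q(t)=f_{j,k(q)}(t)-\int_s^t\omega_j=f_{j,k(q)}(s),
$$
which does not depend on $t$. By (2) and Lemma 1, some output function on the new model induces $\pi_{\mathrm h}$. Hence $n_{\mathrm{RM}}\le\nu(Z,\omega)$.

For $n_{\mathrm{SAT}}$, repeat Steps 1–3 with $n=\bar m$, $F_0=X$ and all other patches empty, omitting the potentials and decreasing $\varepsilon_0$ if necessary. By (5), two histories with the same last state and the same node have the same stage. They cannot form a negative example, so $n_{\mathrm{SAT}}\le\bar m$. ∎

### 4.4 Proof of Theorem 1: lower bounds

Assume (L2), and consider any labeled RM model with $n$ nodes that respects all negative examples. For each $q\in Q$, fix a history reaching $q$, and let $c(q)$ be the node of the model after that history. Define
$$
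D_{ij}=\bigcup\{C_s:(s,j)\in Q,\ c(s,j)=i\},\qquad I_j(x)=\{i:x\in D_{ij}\cap Z_j\}.
$$
Thus $I_j(x)$ lists the nodes that serve stage $j$ at $x$. By (L2), it is nonempty exactly when $x\in Z_j$.

**Step 1: Different stages use different nodes.** Suppose $i\in I_j(x)\cap I_{j'}(x)$ with $j\ne j'$. Then two separated members of $Q$ have the same node. Appending a separating sequence to their histories gives a negative example whose histories end in the same node, a contradiction. Therefore
$$
\sum_j|I_j(x)|\le n\quad\text{for all }x\in X. \tag{7}
$$
This proves $n_{\mathrm{SAT}}\ge\bar m$. From now on, suppose that the model has an output function inducing $\pi_{\mathrm h}$, and let $W_i$ be as in Lemma 1.

**Step 2: Each node supplies a primitive.** Let $(s,j)\in Q$ have node $i$. By (2) and (4), there is a constant $b(s,j)$ such that
$$
W_i(t)-B_j(t)=b(s,j)+\int_s^t\omega_j\quad\text{for all }t\in N(s).
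$$
Suppose $(s',j)\in Q$ also has node $i$, and $C_s$ meets $C_{s'}$. Evaluating both identities at a common successor and using (3) gives
$$
b(s',j)=b(s,j)+\int_s^{s'}\omega_j .
$$
By (3) again, the local primitives $x\mapsto b(s,j)+\int_s^x\omega_j$ and $x\mapsto b(s',j)+\int_{s'}^x\omega_j$ agree at all points within $2\varepsilon$ of both states.

Thicken the cells to open sets by less than $\varepsilon$, keeping disjoint cells disjoint. The local primitives then glue. Hence $\omega_j$ is exact on an open set $U_{ij}\supseteq D_{ij}$.

**Step 3: Count the surplus nodes.** Put
$$
e(x)=\sum_j\max\{|I_j(x)|-1,\,0\},\qquad E_k=\{x:e(x)=k\}.
$$
By (7), $m+e\le n$. Since $e(x)>0$ implies $m(x)\ge1$, the sets $E_0,\dots,E_{n-1}$ cover $X$.

Fix $j$ and $k$. Partition $E_k\cap Z_j$ into sets $Y_I$ according to the nonempty value $I$ of $I_j$. We claim that the closure of one part meets no other part.

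Let $x\in Y_{I'}$ lie in the closure of $Y_I$. The sets $D_{ih}\cap Z_h$ are closed, so all $y$ near $x$ satisfy $I_h(y)\subseteq I_h(x)$ for every stage $h$. Choose such a $y$ in $Y_I$. Each summand of $e(y)$ is at most the corresponding summand of $e(x)$, and both sums equal $k$. The summands are therefore equal, so $|I|=|I'|$. Since $I\subseteq I'$, we get $I=I'$.

It follows that the parts have pairwise disjoint open neighborhoods: take the points strictly closer to one part than to all the others. Intersect the neighborhood of $Y_I$ with $U_{ij}$ for some $i\in I$. The union of the resulting disjoint sets is an open set $G'_{jk}\supseteq E_k\cap Z_j$ on which $\omega_j$ is exact.

**Step 4: Extract the cover.** The set
$$
O_k=\{m\le n-k\}\cap\bigcap_j\big(G'_{jk}\cup(X\setminus Z_j)\big)
$$
is open, contains $E_k$, and satisfies (G1) and (G2). Hence $\nu(Z,\omega)\le n$. ∎

## 5 Examples

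We evaluate the formula in the plane and on tori, and then show that it fails for rewards that do not come from closed forms.

### 5.1 Task 1: planar workspaces

Consider a floor with many lanes, where every two lanes cross and no three share a point. The task has an idle stage and one stage per lane. A lane's stage starts at its entrance and ends when the robot leaves the lane. If the expert follows different lanes differently at each crossing, no two lane stages can be merged. Nevertheless $\bar m=3$. Without progress rewards, three nodes therefore suffice on a fine grid, for any number of lanes. The construction hands a stage from one node to another between crossings.

With progress rewards, the planar case has a complete answer.

> **Proposition 1 (Planar Workspaces).** Let $X\subset\mathbb R^2$ and all the $Z_j$ be polyhedral, and let $T=\{m=\bar m\}$. If some $\omega_j$ has nonzero integral along a loop in $T\cap Z_j$, then $\nu=\bar m+1$. Otherwise $\nu=\bar m$.

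Thus an extra node is needed exactly when a stage can make net progress around a loop that stays in the busiest part of the workspace.

*Proof.* Let $H$ be the closure of the complement of $X$ in the sphere $\mathbb R^2\cup\{\infty\}$. Start with a compact polyhedron $K=K_0\subseteq X$. While $H\cup K$ is disconnected, add to $K$ a simple polygonal arc that joins two components of $H\cup K$ and otherwise avoids it. This process terminates, and the final $K$ has two properties.

First, each arc is a bridge when it is added. Considering the arcs in reverse order shows that every simplicial 1-cycle of $K$ is supported in $K_0$.

Second, $H\cup K$ is connected, so every component of its complement in the sphere is simply connected. Loops in $X\setminus K$ can be pushed off the boundary of $X$. Hence every closed form is exact on $X\setminus K$.

Taking $K_0=\emptyset$, a regular neighborhood of $K$ and the set $X\setminus K$ show that $g(\omega)\le2$. So $\nu\le\bar m+1$. If $\nu=\bar m$, then (G1) forces $T\subseteq O_0$, and (G2) makes all the integrals in the statement vanish.

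Conversely, suppose that they vanish. If $\bar m=1$, then $T\cap Z_j=Z_j$ and we take $O_0=X$. Otherwise take $K_0=T$. By the first property, $\omega_j$ is exact on an open regular neighborhood $G_j$ of $K\cap Z_j$. The sets
$$
O_0=\bigcap_j\big(G_j\cup(X\setminus Z_j)\big),\qquad O_1=X\setminus K,
$$
padded with empty sets, satisfy Definition 4 with $n=\bar m$. ∎

### 5.2 Task 2: turning joints

Let $X=\mathbb R^d/\mathbb Z^d$ describe $d$ revolute joints. Use the grid of spacing $1/M$ with moves in $\{-1,0,1\}^d/M$. Stage $j$ pays for rotation through
$$
\omega_j=\sum_l R_{jl}\,d\theta_l,
$$
where $R\in\mathbb R^{u\times d}$ has distinct rows. There is no other reward. Each step that ends at a marked state $s^*\ne s_0$ advances the stage cyclically.

To verify separation, we use the familiar relation between equal policies and potential shaping [4,5].

**Lemma 2.** Let $q$ and $q'$ be pairs over the same state. Suppose they give equal action distributions after every continuation, including the empty one. Then their discounted returns along every infinite continuation differ by the same constant.

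*Proof.* For $q=(s,j)$ we have $\lambda\log\sigma_s(w_q)=P_s(w_q-V(q)\mathbf 1)$. By full actuation, the action distribution determines $r_j(s,t)+\gamma V(q\cdot t)-V(q)$ for every $t\in N(s)$. The discounted sum of these terms along a continuation telescopes to the return minus $V(q)$. So the two returns differ by $V(q)-V(q')$. ∎

> **Proposition 2 (Tori).** Let $\rho$ be the dimension over $\mathbb Q$ of the rational span of the columns of $R$. For all large $M$,
> $$n_{\mathrm{SAT}}=u,\qquad n_{\mathrm{RM}}=u+\rho .$$

*Proof.* Every pair is live, since the robot can wait at $s^*$ for any stage and then leave.

Take two pairs with different stages and intersecting cells. Move both to a common successor, and then to a state that is neither $s^*$ nor adjacent to it. The stage transitions are permutations, so the resulting stages $j,j'$ still differ. Choose $l$ with $R_{jl}\ne R_{j'l}$. Staying forever returns $0$ in both stages. Taking one step along axis $l$ and then staying returns $R_{jl}/M$ and $R_{j'l}/M$. By Lemma 2, the original pairs are separated. Thus $Z_j=X$ are live regions, and by Corollary 1 it remains to show that $g(\omega)=\rho+1$.

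The columns of $R$ generate a free abelian group of rank $\rho$. Choosing a basis gives $R=EA$, where the columns of $E$ are independent over $\mathbb Z$ and $A\in\mathbb Z^{\rho\times d}$ has rank $\rho$. All the $\omega_j$ are pulled back along $A$ from the $\rho$-torus. That torus is covered by $\rho+1$ open sets, each contractible in it, so $g(\omega)\le\rho+1$.

For the reverse inequality, assume $\rho\ge1$ and view the rows of $A$ as classes $\alpha_1,\dots,\alpha_\rho\in H^1(X;\mathbb R)$. Suppose all the $\omega_j$ are exact on an open set $O$. The class $z\in\mathbb Z^d$ of any loop in $O$ satisfies $Rz=0$, hence $Az=0$. So every $\alpha_l$ vanishes on $O$.

If $\rho$ such sets $O_1,\dots,O_\rho$ covered $X$, each $\alpha_l$ would lift to $H^1(X,O_l;\mathbb R)$. Their cup product would then come from $H^\rho(X,X;\mathbb R)=0$. This is impossible, because the cohomology of a torus is the exterior algebra on $H^1$ and the $\alpha_l$ are independent. ∎

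Two cases are instructive.

- **The stages interact.** Take $d$ stages, each rewarding a single joint. Each stage alone needs two nodes. If all reward the same joint at different rates, the task needs $d+1$ nodes. If each rewards its own joint, it needs $2d$.
- **A constant policy can need many nodes.** Take $u=1$ and translation-invariant dynamics. The expert then uses one action distribution after every history, so there are no negative examples. Yet the rates $(1,2,3)$ need two nodes, and the rates $(1,\sqrt2,\sqrt3)$ need four. In general, $d$ rationally independent rates need $d+1$.

The last expert is induced by the non-stuttering labeled RM built in Section 4.3, so it meets the assumptions of [1]. The SAT problem has a one-node solution at every depth, but no model with at most $d$ nodes admits a reward that explains the expert. This does not affect the sufficient depth proposition of [1]. It shows that minimizing the model first and fitting $\delta_{\mathbf r}$ afterwards can fail.

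### 5.3 Task 3: arbitrary move rewards

On a square, closed forms are exact and cost no extra nodes. For arbitrary move rewards, the cost becomes multiplicative.

> **Proposition 3 (Factor Three).** Consider an $M\times M$ grid in which the successors of a state are its horizontal and vertical neighbors. Every task with $u$ stages satisfies $n_{\mathrm{RM}}\le3u$. If $M>4u$ and all pairs are live, then some rewards $r_j(s,t)$ give $n_{\mathrm{SAT}}=u$ and $n_{\mathrm{RM}}=3u$.

*Proof.* Let a node record the stage and the current column modulo 3. Fix a stage $j$ and a residue, and list the states in those columns from bottom to top. The set $N(s)$ meets the successor sets of earlier states in at most one point, the state directly below $s$. We can therefore shift the vectors $w_{(s,j)}$ successively by constants so that they glue to one function. Lemma 1 and (2) give the upper bound.

For the lower bound, every family $(w_q)$ arises from some rewards: set $V(q)=\Phi_s(w_q)$ and solve (1) for $r_j(s,t)$. Modulo a constant in each $w_q$, these families form a vector space of dimension
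$$
u\sum_s(|N(s)|-1)=u(3M^2-4M).
$$
Suppose a labeled RM with $n$ nodes induces the policy. By Lemma 1 and (2), there are a map $c$ from pairs to $[n]$ and functions $W_i$ with $w_q=W_{c(q)}|_{N(s)}$ modulo constants. For each of the finitely many maps $c$, such families form a subspace of dimension at most $nM^2$. This subspace is proper when $n\le3u-1$ and $M>4u$.

Choose a family outside all these subspaces, and outside the proper subspaces on which two stages agree at some state. Then $n_{\mathrm{RM}}=3u$ and $n_{\mathrm{SAT}}=u$. ∎

## 6 Discussion and conclusion

We determined the size of a minimal labeled reward machine for progress tasks with separated stages on fine discretizations. Negative examples measure the largest number of stages live at one place. The remaining $\nu-\bar m$ nodes are needed to express progress through rewards on the next state. The total number of stages is not recovered in general, and the constructed machines change nodes along patch boundaries that are not events of the task. An inferred minimal machine should therefore be interpreted with care.

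Lemma 1 suggests how to repair the two-step method. With the identity labeling, a model admits a suitable reward exactly when real variables $W_i(t)$ satisfy linear equations read off from the policy. These equations can be imposed together with the Boolean constraints. Alternatively, one can allow outputs that depend on the whole move, as noted in [2], and then $n_{\mathrm{SAT}}$ nodes suffice.

The results assume exact policies and full actuation. The threshold $\varepsilon_0$ comes from compactness and depends on the regions and the forms. We fixed the initial state; a general initial distribution leaves the lower bounds unchanged and adds at most one node to the construction. Finally, the construction uses up to $|\mathcal S|$ labels, and we do not determine the minimum when the number of labels is also bounded.

The discussion in [1] identifies partial observation and task structure as two sources of memory. The constant expert of Section 5.2 observes its state fully and has a single stage, yet its reward machine needs $d+1$ nodes. That memory belongs to the representation of the reward, and its size is set by the topology of the configuration space.
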